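# A Short Proof of the Bramble–Pasciak Conditioning Estimate for Saddle Point Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bramble and Pasciak transformed a symmetric saddle point system into one that is positive definite in a special inner product, and compared the transformed operator with a block diagonal one. We give a short proof of their comparison theorem under their hypotheses: the leading block $A$ and its preconditioner $A_0$ are symmetric positive definite, the stabilizing block $C$ is symmetric positive semidefinite, and $0<A-A_0\le\alpha A$ with $\alpha<1$. Both bounds follow from one strengthened Schwarz inequality for an auxiliary operator that involves only $A$ and $A_0$. The argument gives the known sharp constants $(1\pm\sqrt\alpha)^{-1}$ and uses no eigenvalues, operator square roots or free parameters.

## 1. Introduction

The subject of this note is the main estimate, Theorem 1, of Bramble and Pasciak [2]. It concerns the system

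$$
\begin{pmatrix}A&B^*\\ B&-C\end{pmatrix}\begin{pmatrix}U\\V\end{pmatrix}=\begin{pmatrix}F\\G\end{pmatrix},
\tag{1.1}
$$

with $A$ symmetric positive definite and $C$ symmetric positive semidefinite. Given a symmetric positive definite preconditioner $A_0$ with $0<A-A_0\le \alpha A$ and $\alpha<1$, they replace (1.1) by an equivalent system with an operator $M$. They then show that, in a suitable inner product, the quadratic form of $M$ lies between $\lambda_0$ and $\lambda_1$ times that of $\tilde M=\operatorname{diag}(I,\,C+BA^{-1}B^*)$, where

$$
\lambda_0=\Bigl(1+\frac\alpha2+\sqrt{\alpha+\frac{\alpha^2}{4}}\Bigr)^{-1},\qquad
\lambda_1=\frac{1+\sqrt\alpha}{1-\alpha}.
\tag{1.2}
$$

Their convergence results for the conjugate gradient method rest on this comparison.

The proof in [2] splits a vector into two $M$-orthogonal parts and treats the two bounds separately. Each bound has its own chain of inequalities and its own optimized parameter, and the upper bound also uses an estimate involving $(A-A_0)^{-1}$.

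Later work treats $M$ as a block triangular preconditioning of (1.1) and studies its spectrum; see Klawonn [5], Zulehner [8] and Notay [7]. Closest to the present result is the eigenvalue analysis of Zulehner, to which we credit the improved lower constant $(1+\sqrt\alpha)^{-1}$. The sharp pair of constants is quoted, for an optimal control problem, in [6, (4.23)]. We therefore claim no novelty for the constants. The recent study of Greif, Liesen and Ramme [4] records the block factorization corresponding to the splitting in [2]. Its eigenvalue bounds for $M$ are obtained from a similarity transformation with matrix square roots and a cited lemma, and do not recover (1.2). Our account of [3], [5], [7] and [8] rests on abstracts, later descriptions and recollection, not on a line-by-line comparison.

What we offer is a simpler argument. Apart from a common term $(CV,V)$, the forms of $\tilde M$ and $M$ turn out to be $\langle\zeta,\zeta\rangle$ and $\langle K^{-1}\zeta,\zeta\rangle$, where

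$$
K=\begin{pmatrix}I&-I\\-A^{-1}(A-A_0)&I\end{pmatrix}.
$$

This operator contains neither $B$, $C$ nor $A_0^{-1}$. In the appropriate inner product it is symmetric and within $\sqrt\alpha$ of the identity, which gives both bounds at once.

Two ingredients are borrowed. Estimating a two-by-two block operator by its diagonal through a strengthened Schwarz inequality is classical [1, Chapter 9]. Symmetrizing such operators by block diagonal weights is the idea of [2], and is also used in [3] and [8]. We have not met the reduction to $K$ elsewhere. No result from these works is used in the proof.

Section 2 contains the estimate, its proof and the verification of sharpness. Section 3 deduces the form of the estimate that is needed in applications.

## 2. The Conditioning Estimate

Let $S^1$ and $S^2$ be real Hilbert spaces, with both inner products written $(\cdot,\cdot)$. Let $B:S^1\to S^2$ have adjoint $B^*$, and let $C$ be symmetric and positive semidefinite on $S^2$. Let $A$ and $A_0$ be symmetric, positive definite and invertible on $S^1$. We put $D=A-A_0$ and assume, as in [2, (2.3)], that for some $0<\alpha<1$,

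$$
0<(DU,U)\le\alpha(AU,U)\qquad\text{for all nonzero }U\in S^1.
\tag{2.1}
$$

The operators to be compared are

$$
M=\begin{pmatrix}A_0^{-1}A&A_0^{-1}B^*\\ BA_0^{-1}D&C+BA_0^{-1}B^*\end{pmatrix},\qquad
\tilde M=\begin{pmatrix}I&0\\0&C+BA^{-1}B^*\end{pmatrix},
\tag{2.2}
$$

and the inner product on $S^1\times S^2$ is

$$
\left[\begin{pmatrix}U\\V\end{pmatrix},\begin{pmatrix}U'\\V'\end{pmatrix}\right]=(DU,U')+(V,V').
\tag{2.3}
$$

**THEOREM 1.** *Under the above assumptions, every $Z\in S^1\times S^2$ satisfies*

$$
\frac1{1+\sqrt\alpha}\,[\tilde MZ,Z]\;\le\;[MZ,Z]\;\le\;\frac1{1-\sqrt\alpha}\,[\tilde MZ,Z].
\tag{2.4}
$$

*Remark 1.* The upper constant equals $\lambda_1$ of (1.2). The lower constant exceeds $\lambda_0$, because $\sqrt\alpha<\alpha/2+\sqrt{\alpha+\alpha^2/4}$. Hence (2.4) contains Theorem 1 of [2] in full.

*Remark 2.* The spaces may be infinite-dimensional. We need no inf-sup condition, no rank condition on $B$, and no inverse of $D$.

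*Proof.* On $S^1\times S^1$, define

$$
\left\langle\begin{pmatrix}x\\y\end{pmatrix},\begin{pmatrix}x'\\y'\end{pmatrix}\right\rangle=(Dx,x')+(Ay,y'),\qquad
K\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}x-y\\y-A^{-1}Dx\end{pmatrix},
$$

and let $|\cdot|$ be the norm of this inner product. The bilinear form of $I-K$ is $(Dy,x')+(Dx,y')$, so $K$ is symmetric. By the Schwarz inequality and (2.1),

$$
2|(Dx,y)|\le2\sqrt\alpha\,(Dx,x)^{1/2}(Ay,y)^{1/2}\le\sqrt\alpha\,\{(Dx,x)+(Ay,y)\}.
$$

That is,

$$
(1-\sqrt\alpha)|\eta|^2\le\langle K\eta,\eta\rangle\le(1+\sqrt\alpha)|\eta|^2\qquad\text{for all }\eta\in S^1\times S^1.
\tag{2.5}
$$

Given $Z=(U,V)^t$, set

$$
W=A^{-1}B^*V,\qquad Y=A_0^{-1}(DU+B^*V),\qquad X=U+Y,
$$

and let $\xi=(X,Y)^t$ and $\zeta=(U,W)^t$. Then $X-Y=U$ and $AY-DX=A_0Y-DU=AW$, which says that $K\xi=\zeta$. Moreover, (2.2) reads $MZ=(X,\,BY+CV)^t$. Since $B^*V=AW$, we obtain

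$$
\begin{aligned}
[MZ,Z]&=(DX,U)+(Y,AW)+(CV,V)=\langle\xi,\zeta\rangle+(CV,V),\\
[\tilde MZ,Z]&=(DU,U)+(W,AW)+(CV,V)=|\zeta|^2+(CV,V).
\end{aligned}
\tag{2.6}
$$

Inverting the bounds (2.5) for the symmetric operator $K$ gives

$$
(1+\sqrt\alpha)^{-1}|\zeta|^2\le\langle\xi,\zeta\rangle\le(1-\sqrt\alpha)^{-1}|\zeta|^2.
\tag{2.7}
$$

Adding $(CV,V)\ge0$ and using $(1+\sqrt\alpha)^{-1}<1<(1-\sqrt\alpha)^{-1}$ yields (2.4). ∎

*Remark 3.* The step from (2.5) to (2.7) is the standard fact that $aI\le K\le bI$, with $a>0$, implies $b^{-1}I\le K^{-1}\le a^{-1}I$. For completeness, here is its verification, which is valid in any inner product space. If $K\xi=\zeta\neq0$, then

$$
a|\xi|^2\le\langle\xi,\zeta\rangle\le|\xi|\,|\zeta|,\qquad
|\zeta|^4=\langle K\xi,\zeta\rangle^2\le\langle K\xi,\xi\rangle\langle K\zeta,\zeta\rangle\le b\,\langle\xi,\zeta\rangle|\zeta|^2.
$$

The first chain gives $|\xi|\le|\zeta|/a$, and so $\langle\xi,\zeta\rangle\le|\zeta|^2/a$. The second, which uses the Schwarz inequality for the form $\langle K\cdot,\cdot\rangle$, gives $\langle\xi,\zeta\rangle\ge|\zeta|^2/b$. The case $\zeta=0$ is trivial.

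The proof also shows that the constants are attained. Suppose that some $U\ne0$ satisfies $DU=\alpha AU$, and that $AU=B^*Q$ for some $Q$ with $CQ=0$. Take $V=\pm\sqrt\alpha\,Q$. Then

$$
\zeta=(U,\pm\sqrt\alpha\,U)^t,\qquad K\zeta=(1\mp\sqrt\alpha)\zeta.
$$

Since $K$ is injective by (2.5), we have $\xi=(1\mp\sqrt\alpha)^{-1}\zeta$, and (2.6) gives

$$
[MZ,Z]=(1\mp\sqrt\alpha)^{-1}[\tilde MZ,Z]>0.
$$

These conditions hold for the example $A_0=(1-\alpha)A$, $B=A^{1/2}$, $C=0$ considered in [2]. Thus neither constant in (2.4) can be improved as a function of $\alpha$ alone.

## 3. The Application to Preconditioning

The conjugate gradient method requires $M$ to be symmetric in (2.3), a fact observed in [2]. It is also visible from our reduction. If $\xi'$ and $\zeta'$ are the vectors associated with $Z'=(U',V')^t$, the computation in (2.6) gives

$$
[MZ,Z']=\langle\xi,K\xi'\rangle+(CV,V'),
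$$

which is symmetric in $Z$ and $Z'$. In practice, the Schur complement in $\tilde M$ is replaced by a cheaper operator, and the relevant estimate is the following.

**THEOREM 2.** *In addition to the assumptions of Theorem 1, let $S_0$ be symmetric, positive definite and invertible on $S^2$, and suppose that there are positive constants $c_0$ and $c_1$ with*

$$
c_0(S_0V,V)\le((C+BA^{-1}B^*)V,V)\le c_1(S_0V,V)\qquad\text{for all }V\in S^2.
$$

*Then, with $J=\operatorname{diag}(I,S_0)$,*

$$
\frac{\min(1,c_0)}{1+\sqrt\alpha}\,[JZ,Z]\le[MZ,Z]\le\frac{\max(1,c_1)}{1-\sqrt\alpha}\,[JZ,Z]\qquad\text{for all }Z\in S^1\times S^2.
\tag{3.1}
$$

*Proof.* Comparing diagonal blocks shows that $[\tilde MZ,Z]$ lies between $\min(1,c_0)[JZ,Z]$ and $\max(1,c_1)[JZ,Z]$. Now apply (2.4). ∎

The condition number of $J^{-1}M$ is therefore at most

$$
\frac{\max(1,c_1)}{\min(1,c_0)}\cdot\frac{1+\sqrt\alpha}{1-\sqrt\alpha}\le\frac{\max(1,c_1)}{\min(1,c_0)}\cdot\frac4{1-\alpha}.
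$$

This is the abstract estimate behind both applications in [2]. For the Stokes and elasticity equations one takes $S_0=I$. For the Lagrange multiplier method one takes $S_0$ to be the boundary preconditioner.

## References

1. O. AXELSSON, *Iterative Solution Methods*, Cambridge Univ. Press, Cambridge, 1994.
2. J. H. BRAMBLE & J. E. PASCIAK, "A preconditioning technique for indefinite systems resulting from mixed approximations of elliptic problems," *Math. Comp.*, v. 50, 1988, pp. 1–17.
3. J. H. BRAMBLE, J. E. PASCIAK & A. T. VASSILEV, "Analysis of the inexact Uzawa algorithm for saddle point problems," *SIAM J. Numer. Anal.*, v. 34, 1997, pp. 1072–1092.
4. C. GREIF, J. LIESEN & J. RAMME, "On Bramble–Pasciak-type preconditioners and their properties," arXiv:2611.34379, 2026.
5. A. KLAWONN, "Block-triangular preconditioners for saddle point problems with a penalty term," *SIAM J. Sci. Comput.*, v. 19, 1998, pp. 172–184.
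6. U. LANGER, R. LÖSCHER, O. STEINBACH & H. YANG, "Robust finite element discretization and solvers for distributed elliptic optimal control problems," arXiv:2207.04664, 2022.
7. Y. NOTAY, "A new analysis of block preconditioners for saddle point problems," *SIAM J. Matrix Anal. Appl.*, v. 35, 2014, pp. 143–173.
8. W. ZULEHNER, "Analysis of iterative methods for saddle point problems: a unified approach," *Math. Comp.*, v. 71, 2002, pp. 479–505.
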